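# Bounded, Polylogarithmic or Polynomial: Poll Sizes for Feasible Direct Search on Compact Semialgebraic Sets of Positive Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

A feasible direct-search method samples the objective on a set of trial points, the poll, which depends only on the feasible set, the current point and a stepsize $\alpha$. Stopping tests and complexity bounds rest on an estimate of criticality in terms of $\alpha$ and the decrease found by the poll. We classify compact semialgebraic sets by the number of trial points needed for this estimate to hold at every feasible point, with criticality measured by the model decrease of a gradient projection step.

The estimate requires the set to have positive reach, as convex sets do. For such sets there are exactly three possibilities as $\alpha\to0$. The number of points is bounded if and only if the set can be described by finitely many metrically regular inequalities with locally Lipschitz gradients. It is bounded below by a power of $1/\alpha$ if and only if the set has a geometric feature that we call a round wall; any nonpolyhedral normal cone gives one. In all remaining cases it lies between constant multiples of $\log(1/\alpha)$ and $\log^{n+1}(1/\alpha)$. All three cases occur.

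**Key words.** Constrained optimization, derivative-free method, poll size, metric regularity, positive reach, semialgebraic set.

## 1. Introduction

Our subject is the problem

$$\text{minimize } f(x)\qquad\text{subject to } x\in\mathcal F, \tag{1}$$

where $\mathcal F\subset\Re^n$ is nonempty and compact and $f:\Re^n\to\Re$ is continuously differentiable. The set $\mathcal F$ is known, while $f$ is available only through its values at feasible points. A direct-search method for (1) tries finitely many feasible points within a distance $\alpha$ of the iterate. It moves if one of them is sufficiently better, and reduces $\alpha$ otherwise.

Without constraints, $n+1$ trial points are enough (see the surveys [6, 14]). For linear constraints one uses generators of the nearby tangent cones [18], and both stationarity estimates and complexity bounds are available [10, 15]. Lucidi, Sciandrone and Tseng [19] carried the approach over to finitely many nonlinear inequalities by searching along boundedly many projected arcs. They assumed metric regularity of the constraints and a continuity property of the linearized cones. Jia, Lapucci and Mansueto [13] proved convergence with projected coordinate directions on smooth convex bodies. For general sets, mesh adaptive methods [2] use asymptotically dense directions. Recently, Roberts and Royer [21] gave a condition on poll sets that yields complexity bounds on any convex set, and constructed such sets for polyhedra. These works give sufficient conditions. We ask which feasible sets admit polls of bounded size, and what polling costs on the others.

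To make the question precise, fix $\tau>0$ and define, for $x\in\mathcal F$ and $c\in\Re^n$,

$$\pi_\tau(x,c)=\Big(\frac2\tau\max_{y\in\mathcal F}\Big\{c^T(y-x)-\frac{\|y-x\|^2}{2\tau}\Big\}\Big)^{1/2}.$$

For $c=-\nabla f(x)$, the maximum is the model decrease of a gradient projection step, also known as the regularized gap function [9]. Without constraints, $\pi_\tau(x,c)=\|c\|$. Let $\mathcal B_\alpha(x)$ be the closed Euclidean ball of radius $\alpha$ about $x$. For $Y\subseteq\mathcal F\cap\mathcal B_\alpha(x)$, put

$$\sigma_Y(c)=\sup\{c^T(y-x):\ y\in Y\cup\{x\}\}.$$

We call $Y$ a *poll* at $(x,\alpha)$, with constants $\kappa$ and $\tau$, if

$$\pi_\tau(x,c)\le\kappa\Big(\frac\alpha\tau+\frac{\sigma_Y(c)}\alpha\Big)\qquad\text{whenever }\|c\|\le1. \tag{2}$$

This is a constrained form of the cosine-measure inequality on which the unconstrained theory is built. The *poll size* $r(\alpha)$ is the least $r$ such that every $x\in\mathcal F$ has a poll at $(x,\alpha)$ with at most $r$ points. It is $\infty$ if there is no such $r$.

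We say that $\mathcal F$ has a *regular description* if $\mathcal F=\{x: g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i:\Re^n\to\Re$ have locally Lipschitz gradients and every point of $\mathcal F$ has a neighborhood on which, for some $\eta>0$,

$$\operatorname{dist}(z,\mathcal F)\le\eta\sum_{i=1}^m\max\{0,g_i(z)\}. \tag{3}$$

Condition (3) is the metric regularity hypothesis of [19, Assumption C].

In this paper we classify compact semialgebraic sets by their poll size (Theorem 7.1). Polls with small $\alpha$ exist only if $\mathcal F$ has positive reach. In that case, for $\kappa\ge16$ and $\tau$ small, exactly one of the following holds as $\alpha\to0$.

- The poll size is bounded. This happens if and only if $\mathcal F$ has a regular description.
- The poll size lies between constant multiples of $\log(1/\alpha)$ and $\log^{n+1}(1/\alpha)$.
- The poll size lies between two positive powers of $1/\alpha$. This happens if and only if $\mathcal F$ has a *round wall*, that is, $\pi_\tau(x,\cdot)$ can jump by an arbitrarily large factor across an arbitrarily thin parabolic strip (Section 5).

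Thus, for semialgebraic sets, the setting of [19] with Lipschitz gradients is necessary for bounded polls. It is also sufficient, without any continuity assumption on the cones. The same three classes govern every deterministic method that obtains finitely many bits per query, however adaptive it is. To halve an optimality gap $\delta$ for a squared-distance objective takes $O(1)$, $\Theta(\log\log(1/\delta))$ or $\Theta(\log(1/\delta))$ binary questions, respectively (Corollary 7.2).

The lower bounds concern estimate (2), required at all feasible points. They do not exclude convergence without this estimate, as in [13, 19], or estimates for weaker criticality measures. They do not apply to methods that build models from real function values, such as [12]. Constants depend on $\mathcal F$, and we make no claim about the arithmetic cost of constructing polls.

Several tools are borrowed. The covering argument of Section 6 uses Macbeath regions in the manner of [1, 7], and a related link between polytope approximation and volume growth appears in [22]. Proposition 6.3 is an elementary substitute for the description of parametric volumes in [5]. Section 4 uses a decomposition theorem of Kurdyka [16] and envelopes of Lasry–Lions type [17]. It also singles out points whose normal cone contains a ball of fixed size, as is done in [20].

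We write $d(z)=\operatorname{dist}(z,\mathcal F)$, and $P[z]$ for the set of points of $\mathcal F$ nearest to $z$, or for its only element. The *normal cone* $N(x)$ is the convex cone of vectors $v$ with $x\in P[x+tv]$ for some $t>0$. The set $\mathcal F$ has *positive reach* [8] if, for some $R>0$,

$$v^T(y-x)\le\frac{\|v\|\,\|y-x\|^2}{2R}\qquad\forall x,y\in\mathcal F,\ \forall v\in N(x). \tag{4}$$

A convex set satisfies (4) for every $R$. A point $x\in\mathcal F$ is *stationary* for (1) if $-\nabla f(x)\in N(x)$. Some of our results need the following hypothesis.

**Assumption S** The set $\mathcal F$ is semialgebraic.

We use standard facts on semialgebraic sets [3]: closure under first-order definitions, semialgebraic choice, and uniform bounds in families. Also, a semialgebraic function on $(0,1)$ either vanishes near $0$, or is continuous near $0$ and asymptotic to a nonzero multiple of a power of its argument. The letter $C$ denotes positive constants that do not depend on $x$, $\alpha$ or $\delta$.

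## 2. Polls and the Gap Function

In this section we relate polls to the *gap function*

$$e(x,z)=\tfrac12\|x-z\|^2-\tfrac12d(z)^2=\max_{y\in\mathcal F}\big\{(z-x)^T(y-x)-\tfrac12\|y-x\|^2\big\},\qquad x\in\mathcal F.$$

This is the optimality gap of $x$ for the objective $\frac12\|\cdot-z\|^2$. The function $e(x,\cdot)$ is nonnegative, vanishes at $x$, and differs by an affine function from the convex function

$$h(z)=\max_{y\in\mathcal F}\big\{z^Ty-\tfrac12\|y\|^2\big\}.$$

Moreover, $\tau\pi_\tau(x,c)=\sqrt{2e(x,x+\tau c)}$.

**Proposition 2.1.** *(i) If, for some $\kappa$ and $\tau$, $r(\alpha)$ is finite for arbitrarily small $\alpha$, then $\mathcal F$ has positive reach.*

*(ii) If $0<\tau'<\tau$, a poll with constants $\kappa,\tau$ is a poll with constants $\kappa\tau/\tau',\tau'$.*

**Proof.** (i) Let $\|v\|=1$ and $x\in P[x+tv]$ with $t>0$. Then $\sigma_Y(v)\le\alpha^2/(2t)$ for every $Y\subseteq\mathcal F\cap\mathcal B_\alpha(x)$. Letting $\alpha\to0$ in (2) gives $\pi_\tau(x,v)=0$, which is (4) with $R=\tau$.

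(ii) By convexity, $e(x,x+\tau c)$ is nondecreasing in $\tau$. Hence $\pi_{\tau'}\le(\tau/\tau')\pi_\tau$. ∎

Condition (2) is unchanged when $\mathcal F$, $\alpha$ and $\tau$ are multiplied by a common factor. We may therefore use the following normalization, under which we write $\pi$ for $\pi_1$.

**Assumption R** Inequality (4) holds with some $R\ge8$, and $\tau=1$.

**Proposition 2.2.** *Under Assumption R:*

*(i) On $\{z:d(z)\le R/2\}$ the map $P$ is single-valued, 2-Lipschitz and equal to $\nabla h$, and*

$$e(y,z)\ge\tfrac14\|y-P[z]\|^2\qquad\forall y\in\mathcal F. \tag{5}$$

*(ii) The graph of $N$ is closed. For $\|v\|\le1$, the conditions $v\in N(x)$, $P[x+v]=x$ and $\pi(x,v)=0$ are equivalent.*

*(iii) For $x\in\mathcal F$, $\|c\|\le R/4$ and $0\le s\le1$,*

$$\tfrac12s^2e(x,x+c)\le e(x,x+sc)\le s\,e(x,x+c). \tag{6}$$

**Proof.** (i) For $p\in P[z]$ we have $e(y,z)=\frac12\|y-p\|^2-(z-p)^T(y-p)$. Hence (4) gives (5) and the uniqueness of $p$. The maximizer defining $h(z)$ is thus unique, so $\nabla h(z)=p$. If $p'=P[z']$, then

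$$\tfrac12\|p-p'\|^2\le e(p',z)+e(p,z')=(z-z')^T(p-p'),$$

which gives the Lipschitz bound.

(ii) The inequality in (4) characterizes the vectors of $N(x)$ and is preserved under limits. For $\|v\|\le1$ it implies $e(x,x+v)=0$. The other implications follow from the definitions and (i).

(iii) The upper bound follows from convexity. For the lower bound, let $p=P[x+c]$, $E=e(x,x+c)$, $w=x+s(p-x)$, $q\in P[w]$ and $v=w-q$. Applying (4) at $q$ gives

$$\|v\|^2=(1-s)v^T(x-q)+sv^T(p-q)\le\frac{\|v\|}{2R}\big(\|v\|^2+s(1-s)\|p-x\|^2\big).$$

Since $\|v\|\le s\|p-x\|$, this and (5) yield $d(w)\le s\|p-x\|^2/(2R)\le2sE/R$. Now $d(x+sc)\le s\,d(x+c)+d(w)$, and both $d(x+sc)$ and $s\,d(x+c)$ are at most $s\|c\|$. Therefore

$$d(x+sc)^2-s^2d(x+c)^2\le2s\|c\|\,d(w)\le s^2E.$$

It follows that $2e(x,x+sc)=s^2\|c\|^2-d(x+sc)^2\ge2s^2E-s^2E$. ∎

We call $Y\subseteq\mathcal F$ a *halving set* for $(x,\delta)$ if, for every $z\in\mathcal B_1(x)$ with $e(x,z)\le\delta$, some $y\in Y$ has $e(y,z)\le\delta/2$. Let $H(\delta)$ be the least number such that every $x\in\mathcal F$ has a halving set of at most that size. The next proposition shows that $H$ and $r$ are polynomially related.

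**Proposition 2.3.** *Under Assumption R:*

*(i) If $Y$ is a halving set for $(x,\delta)$ and $\alpha=4\sqrt\delta$, then $Y\cap\mathcal B_\alpha(x)$ is a poll with $\kappa=16$. Hence $r(4\sqrt\delta)\le H(\delta)$ for every $\kappa\ge16$.*

*(ii) For every $\kappa$, we have $H(\delta)\le\big(1+r(\sqrt\delta/(4\kappa))\big)^{\lceil4\kappa^2\rceil}$.*

**Proof.** (i) Let $\|c\|\le1$. If $e(x,x+c)\le\delta$, then $\pi(x,c)\le\alpha$ and (2) holds. Otherwise choose $s\in(0,1)$ such that $z=x+sc$ has $e(x,z)=\delta$. By (6), $s\le2\sqrt\delta/\pi(x,c)$. Take $y\in Y$ with $e(y,z)\le\delta/2$. By (5), both $x$ and $y$ are within $2\sqrt\delta$ of $P[z]$, so $y\in\mathcal B_\alpha(x)$. Also

$$s\,c^T(y-x)\ge e(x,z)-e(y,z)\ge\delta/2.$$

Hence $c^T(y-x)\ge\alpha\,\pi(x,c)/16$.

(ii) Let $\alpha=\sqrt\delta/(4\kappa)$. Suppose that $z\in\mathcal B_1(x)$ and $e(x,z)>\delta/2$. Then $\pi(x,z-x)\ge4\kappa\alpha$, so a finite poll at $(x,\alpha)$ contains $y$ with $(z-x)^T(y-x)\ge3\alpha^2$. Thus $e(y,z)\le e(x,z)-\delta/(8\kappa^2)$, and in particular $z\in\mathcal B_1(y)$. Fix a smallest poll at each feasible point. The points reachable from $x$ in at most $\lceil4\kappa^2\rceil$ successive polls then form a halving set. ∎

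Write $\bar\sigma_\alpha(c)$ for $\sigma_Y(c)$ when $Y=\mathcal F\cap\mathcal B_\alpha(x)$. The following proposition says that a poll is a set that does as well as exhaustive search of the neighborhood, up to constant factors and an error $O(\alpha^2)$. It links (2) with the covering of feasible displacements used in [21].

**Proposition 2.4.** *Let Assumption R hold and let $Y\subseteq\mathcal F\cap\mathcal B_\alpha(x)$.*

*(i) If $Y$ is a poll with $\kappa\ge1$, then $\bar\sigma_\alpha(c)\le3\kappa^2(\alpha^2+\sigma_Y(c))$ for all $\|c\|\le1$.*

*(ii) If $\Lambda\ge1$ and $\bar\sigma_{\alpha/\Lambda}(c)\le\Lambda(\alpha^2+\sigma_Y(c))$ for all $\|c\|\le1$, then $Y$ is a poll with $\kappa=32\Lambda^2$.*

**Proof.** (i) Put $s=\alpha^2/(\alpha^2+\sigma_Y(c))$. Then $\sigma_Y(sc)\le\alpha^2$, so $\pi(x,sc)\le2\kappa\alpha$. For $y\in\mathcal F\cap\mathcal B_\alpha(x)$ we obtain $s\,c^T(y-x)\le\frac12\pi(x,sc)^2+\frac12\alpha^2\le3\kappa^2\alpha^2$.

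(ii) The set $\mathcal F$ is a halving set for every $(x,\delta)$. Proposition 2.3(i) therefore gives $\pi(x,c)\le16(\beta+\bar\sigma_\beta(c)/\beta)$ for all $\beta>0$. Take $\beta=\alpha/\Lambda$. ∎

## 3. Feasible Descent Method

In this section we record what polls provide for problem (1). The method and the arguments are the usual ones [6, 14, 23].

**Algorithm 1**

**Parameters.** $x_0\in\mathcal F$, $\alpha_0>0$, $\gamma>0$, $\theta\in(0,1)$.

**Step 0.** Set $k=0$.

**Step 1.** *(Poll)* Choose a finite poll $Y_k$ at $(x_k,\alpha_k)$, with $\kappa$ independent of $k$. Let $y_k$ minimize $f$ over $Y_k\cup\{x_k\}$.

**Step 2.** *(Test)* If $f(y_k)\le f(x_k)-\gamma\alpha_k^2$, the iteration *succeeds*: set $x_{k+1}=y_k$ and $\alpha_{k+1}=\alpha_k$. Otherwise it *fails*: set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$. Increase $k$ and return to Step 1.

**Proposition 3.1.** *Let Assumption R hold, let $G>0$ bound $\|\nabla f\|$ on $\mathcal F$, and put $\pi_k=\pi(x_k,-\nabla f(x_k)/G)$.*

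*(i) Every cluster point of $\{x_k\}$ is stationary.*

*(ii) If $\nabla f$ is Lipschitz, then $\pi_k\le C\alpha_k$ at every failure. Moreover, $\pi_k\le\epsilon$ is reached within $O(\epsilon^{-2})$ iterations, during which $\alpha_k\ge\min\{\alpha_0,\epsilon/C\}$.*

*(iii) If in addition $\mathcal F$ is convex and $f$ is strongly convex, then $f(x_k)-\min_{\mathcal F}f\le\epsilon$ after $O(\log(1/\epsilon))$ iterations.*

**Proof.** Let $\omega$ be a modulus of continuity of $\nabla f$ on the convex hull of $\mathcal F$. By (2),

$$f(x_k)-f(y_k)\ge\alpha_k\big(G\pi_k/\kappa-G\alpha_k-\omega(\alpha_k)\big). \tag{7}$$

Since $f$ is bounded below on $\mathcal F$, there are infinitely many failures and $\alpha_k\to0$.

(i) Let $\bar x$ be a nonstationary cluster point. By (7) and the continuity of $\pi$, there are $\rho,\beta>0$ such that every sufficiently late iteration with $x_k\in\mathcal B_\rho(\bar x)$ succeeds and decreases $f$ by at least $\beta\alpha_k\ge\beta\|x_{k+1}-x_k\|$. The iterates therefore travel infinitely often from $\mathcal B_{\rho/2}(\bar x)$ to the outside of $\mathcal B_\rho(\bar x)$. Each trip decreases $f$ by at least $\beta\rho/2$, which is impossible.

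(ii) At a failure, (7) gives $\pi_k\le C\alpha_k$. This bounds the stepsize from below as long as $\pi_k>\epsilon$. During that time there are $O(\log(1/\epsilon))$ failures and $O(\epsilon^{-2})$ successes.

(iii) Let $\mu$ be the modulus of strong convexity. Since (6) now holds for all $c$,

$$f(x_k)-\min_{\mathcal F}f\le\mu\,e\big(x_k,x_k-\nabla f(x_k)/\mu\big)\le C\pi_k^2.$$

At a failure this is at most $C\alpha_k^2$. Hence only boundedly many successes occur between consecutive failures, and the claim follows. ∎

## 4. Bounded Polls and Metric Regularity

In this section we determine when $r$ is bounded. We begin with sufficiency, which does not need Assumption S.

**Proposition 4.1.** *Suppose that $\mathcal F$ has a regular description with $m$ constraints. Then $\mathcal F$ has positive reach. Under the normalization of Assumption R, there is $\kappa$ such that $r(\alpha)\le\binom{m+2n}{n}$ for all $\alpha\le1$.*

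**Proof.** By compactness, there are $\eta,M>0$ such that (3) holds, and each $\nabla g_i$ is $M$-Lipschitz, within distance 1 of the convex hull of $\mathcal F$. For $x,y\in\mathcal F$ and $s\in[0,1]$ we have $g_i(x+s(y-x))\le\frac M2s\|y-x\|^2$. If $\|v\|=1$ and $x\in P[x+tv]$ with $t>0$, then (3) gives

$$t=d(x+tv)\le\|tv-s(y-x)\|+\tfrac12\eta mMs\|y-x\|^2.$$

Differentiating at $s=0$ gives (4) with $R=1/(\eta mM)$.

Regular descriptions are preserved by dilations, so we may now suppose that Assumption R holds. Let $\beta=\alpha/(2\sqrt n)$ and

$$Q=\Big\{w:\ \|w\|_\infty\le\beta,\quad g_i(x)+\nabla g_i(x)^Tw\le\tfrac M2\beta^2\ \ \forall i\Big\}.$$

This polytope contains $y-x$ for every $y\in\mathcal F\cap\mathcal B_\beta(x)$. For $w\in Q$ we have $g_i(x+w)\le M\alpha^2$, and so $d(x+w)\le\eta mM\alpha^2$.

Let $Y$ consist of the points $P[x+w]$, where $w$ is a vertex of $Q$. There are at most $\binom{m+2n}{n}$ of them, and $\|P[x+w]-x\|\le2\|w\|\le\alpha$. For $\|c\|\le1$,

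$$\bar\sigma_\beta(c)\le\max_{w\in Q}c^Tw\le\sigma_Y(c)+\eta mM\alpha^2.$$

Proposition 2.4(ii) completes the proof. ∎

**Note 1.** Propositions 3.1 and 4.1 give convergence and complexity results without the cone continuity of [19, Assumption B], provided $\mathcal F$ is compact and the constraint gradients are locally Lipschitz. The slack $M\beta^2/2$ in the definition of $Q$ makes this possible.

The converse goes through the derivative of the projection. Wherever $P=\nabla h$ is differentiable, its Jacobian is symmetric and positive semidefinite. We say that $P$ has a *spectral gap* if there is $\lambda_0>0$ such that, at every point of differentiability with $d(z)<1$, all nonzero eigenvalues of the Jacobian are at least $\lambda_0$.

**Proposition 4.2.** *Under Assumptions R and S, if $P$ has no spectral gap, then for every $\kappa\ge1$ we have $r(\alpha)\ge C^{-1}\log(1/\alpha)$ for all small $\alpha$.*

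**Proof.** Call a pair $(\lambda,\alpha)$ of positive numbers *bad* if there are $x\in\mathcal F$ and $v,u\in\Re^n$ such that, for all $\xi\in[0,\alpha/(2\lambda)]$, the vector $c=v+\xi u$ satisfies

$$\|c\|\le1,\qquad\tfrac14\lambda\xi^2\le e(x,x+c)\le\lambda\xi^2,\qquad\|P[x+c]-x\|\le2\lambda\xi. \tag{8}$$

Suppose that $d(z)<1$ and that the Jacobian of $P$ at $z$ has an eigenvalue $\lambda>0$ with unit eigenvector $u$. With $x=P[z]$ we have

$$P[z+\xi u]=x+\lambda\xi u+o(\xi),\qquad e(x,z+\xi u)=\tfrac12\lambda\xi^2+o(\xi^2).$$

Hence $(\lambda,\alpha)$ is bad for all small $\alpha$. Since there is no spectral gap, the semialgebraic function $\inf\{\lambda:(\lambda,\alpha)\text{ is bad}\}$ tends to $0$ with $\alpha$. Thus there is $a>0$ such that every small $\alpha$ belongs to a bad pair with $\lambda\le\alpha^a$.

Fix such a pair, let $x,v,u$ satisfy (8), and let $Y$ be a finite poll at $(x,\alpha)$. For $y\in Y$, the affine function

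$$\phi_y(\xi)=(v+\xi u)^T(y-x)-\alpha^2/2$$

is at most $e(x,x+c)\le\lambda\xi^2$ on $[0,\alpha/(2\lambda)]$. On the other hand, (8) gives $\bar\sigma_\alpha(c)\ge c^T(P[x+c]-x)\ge\lambda\xi^2/4$. By Proposition 2.4(i), for each $\xi$ in

$$J=\big[\,6\kappa\alpha/\sqrt\lambda,\ \alpha/(2\lambda)\,\big]$$

there is $y\in Y$ with $\phi_y(\xi)\ge\lambda\xi^2/(24\kappa^2)$.

Suppose that the same $y$ serves both $\xi_1$ and $\xi_2\ge2\xi_1$. Since $\phi_y$ is affine and $\phi_y(\xi_1)\ge0$,

$$4\lambda\xi_1^2\ge\phi_y(2\xi_1)\ge\frac{\xi_1}{\xi_2}\phi_y(\xi_2)\ge\frac{\lambda\xi_1\xi_2}{24\kappa^2}.$$

Thus $\xi_2\le96\kappa^2\xi_1$. The ratio of the endpoints of $J$ is $1/(12\kappa\sqrt\lambda)$, so

$$|Y|\log(96\kappa^2)\ge\log\frac1{12\kappa\sqrt\lambda}\ge\frac a2\log\frac1\alpha-\log(12\kappa).\qquad∎$$

The next proposition constructs constraint functions from a spectral gap. We use the following known results.

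(F1) *Hardt triviality and stratification* [3, Chapter 9]. A continuous semialgebraic map is topologically trivial over each member of some finite semialgebraic partition of its range. Any finite semialgebraic partition of a compact set can be refined to a finite partition into smooth semialgebraic submanifolds, called strata, such that the closure of each stratum is its union with strata of smaller dimension.

(F2) *Kurdyka's decomposition* [16]. A bounded semialgebraic set is a finite union of subsets, in each of which any two points $p,q$ are joined by a piecewise smooth curve of length at most $C\|p-q\|$.

(F3) A function on $\Re^n$ that becomes convex on adding a multiple of $\|\cdot\|^2$, and concave on subtracting one, has a Lipschitz gradient [4, Corollary 3.3.8].

**Proposition 4.3.** *Under Assumptions R and S, if $P$ has a spectral gap, then $\mathcal F$ has a regular description.*

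**Proof.** Apply (F1) to the projection of the graph of $N$ onto $\mathcal F$. We obtain a stratification such that, if $x$ lies in a stratum $S$, every $v\in N(x)$ extends to a continuous selection of $N$ on $S$. Let $E(x)$ be the normal space to $S$ at $x$, and let $\Pi(x)$ be the orthogonal projector onto $E(x)$. By (4), $N(x)\subseteq E(x)$.

Put $\vartheta=1/(24n)$. Call a pair $(x,v)$ with $v\in N(x)$ *deep* if $E(x)\cap\mathcal B_\vartheta(v)\subseteq N(x)$.

*Step 1. If $v\in N(x)$ and $\|v\|=1/2$, there are deep pairs $(x',v')$ with $x'$ arbitrarily near $x$ and $\|v'-v\|\le1/8$.*

Suppose that a pair $(x,v)$ with $x\in S$ is not deep. Choose $w\in E(x)\setminus N(x)$ with $\|w-v\|\le\vartheta$. For small $t>0$ let

$$x_t=P[x+tw],\qquad v_t=w-(x_t-x)/t\in N(x_t).$$

Since $P[x+tv]=x$, we have $\|x_t-x\|\le2t\vartheta$ and $\|v_t-v\|\le3\vartheta$. The definition of $x_t$ also gives $\|x_t-x\|^2\le2t\,w^T(x_t-x)$.

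If $x_t\in S$ along a sequence $t\to0$, then $w^T(x_t-x)=o(\|x_t-x\|)$, and hence $\|x_t-x\|=o(t)$. Then $v_t\to w$, so $w\in N(x)$ by closedness of the graph, which is a contradiction. Thus, for small $t$, the point $x_t$ lies in another stratum whose closure contains $x$. That stratum has larger dimension.

We replace $(x,v)$ by $(x_t,v_t)$ and repeat. After at most $n$ replacements the pair is deep, and $v$ has moved by at most $3n\vartheta=1/8$.

*Step 2. If $(x,v)$ is deep and $\|v\|\le5/8$, the derivative of $\Pi$ along the stratum $S$ of $x$ has norm at most $2/(\vartheta\lambda_0)$ at $x$.*

Let $w\in E(x)$ and $\|w-v\|\le\vartheta/2$. Relative to $E(x)$, the vector $w$ is interior to a simplex with vertices in $N(x)$. Extend these vertices to continuous selections. It follows that every pair $(x',w')$ near $(x,w)$ in the normal bundle of $S$ has $w'\in N(x')$, and therefore $P[x'+w']=x'$.

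The normal bundle has dimension $n$. Near $(x,w)$, the smooth map $(x',w')\mapsto x'+w'$ has the Lipschitz left inverse $z\mapsto(P[z],z-P[z])$, so it is a local diffeomorphism. Hence $P$ is smooth near $x+w$ and takes values in $S$.

Let $A$ be the Jacobian of $P$ at $x+w$, and let $T$ be the tangent space to $S$ at $x$. Let $x(t)$ be a curve in $S$ through $x$ with velocity $u$, and let $\dot\Pi$ be the corresponding derivative of $\Pi$. Differentiating $P[x(t)+\Pi(x(t))w]=x(t)$ gives

$$A(u+\dot\Pi w)=u.$$

The symmetric matrix $A$ thus has range $T$, and its eigenvalues on $T$ are at least $\lambda_0$. Differentiating $\Pi^2=\Pi$ shows that the symmetric matrix $\dot\Pi$ maps $E(x)$ into $T$ and $T$ into $E(x)$. Therefore $\|u+\dot\Pi w\|\le\|u\|/\lambda_0$.

Take $w=v\pm\frac\vartheta2\nu$, with $\nu$ a unit vector in $E(x)$, and subtract. This gives $\|\dot\Pi\nu\|\le2\|u\|/(\vartheta\lambda_0)$. By symmetry the same bound holds for $\|\dot\Pi\|$.

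*Step 3. There are finitely many nonempty compact sets $Z_i\subseteq\mathcal F$ and Lipschitz maps $v_i:Z_i\to\mathcal B_1(0)$, with $v_i(p)\in N(p)$, such that:*

$$\text{for every }x\in\mathcal F\text{ and unit }\nu\in N(x),\text{ some }i\text{ has }x\in Z_i\text{ and }v_i(x)^T\nu\ge1/4. \tag{9}$$

In each stratum, apply (F2) to the semialgebraic set on which the bound of Step 2 holds. On each resulting piece $Z$, the map $\Pi$ is Lipschitz. For each $Z$, and each $w$ in a finite $\vartheta$-net of $\mathcal B_1(0)$, consider the map $p\mapsto\Pi(p)w$ on the set $\{p\in Z:\Pi(p)w\in N(p)\}$. Discard the empty sets, and extend the maps to the closures by continuity. These are the $v_i$ and $Z_i$.

To verify (9), take a deep pair $(x',v')$ from Step 1 with $v=\nu/2$. Take a net point $w$ within $\vartheta$ of $v'$. By Step 2, $x'$ lies in some piece $Z$. By deepness, $\Pi(x')w\in N(x')$, and $\|\Pi(x')w-\nu/2\|\le1/4$. Now let $x'\to x$. One index $i$ occurs infinitely often, and (9) follows.

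*Step 4. Construction of the constraints.*

Let $u:\Re^n\to\Re$ be bounded above, with $u+M\|\cdot\|^2$ convex, and let $M'>0$. Let $\hat u$ be the infimum of all quadratic functions with Hessian $2M'I$ that majorize $u$. Then $\hat u\ge u$, and $\hat u-M'\|\cdot\|^2$ is the concave envelope of $U=u-M'\|\cdot\|^2$. The inequality

$$U(y+w)+U(y-w)\ge2U(y)-2(M+M')\|w\|^2$$

passes to the envelope, as one sees by translating all points of a convex combination by $\pm w$. By (F3), $\hat u$ has a Lipschitz gradient.

Let $\Lambda$ be a Lipschitz constant for all the $v_i$. Take $M=2(1+\Lambda)$ and $M'=M+\Lambda$, and put

$$u_i(y)=\max_{p\in Z_i}\big\{v_i(p)^T(y-p)-M\|y-p\|^2\big\},\qquad g_i=\hat u_i.$$

We claim that $g_i\le0$ on $\mathcal F$. Let $q\in\mathcal F$, and let $p_0$ be a point of $Z_i$ nearest to $q$. For $p\in Z_i$ we have $\|v_i(p)-v_i(p_0)\|\le2\Lambda\|p-q\|$. Together with (4), this gives

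$$v_i(p)^T(y-p)\le v_i(p_0)^T(y-q)+(1+\Lambda)\|p-q\|^2+\Lambda\|y-q\|^2.$$

Since $\|y-p\|^2\ge\frac12\|p-q\|^2-\|y-q\|^2$, we obtain $u_i(y)\le v_i(p_0)^T(y-q)+M'\|y-q\|^2$ for all $y$. Hence $g_i(q)\le0$.

We add one more constraint. Apply the envelope to $u=-d^2$, with both constants equal to 1, and let $g_0=-\hat u$. Since $-d(y)^2\le-\frac12d(z)^2+\|y-z\|^2$ for all $y$ and $z$, we have $\frac12d^2\le g_0\le d^2$.

Finally, let $t=d(z)>0$, and write $z=x+t\nu$ with $x\in P[z]$. If $t\le1/(8M)$, then (9) gives an index $i$ with $g_i(z)\ge t/4-Mt^2\ge t/8$. Otherwise $g_0(z)\ge t/(16M)$. Thus these functions describe $\mathcal F$ and satisfy (3) on all of $\Re^n$. ∎

## 5. Round Walls

In this section we identify the obstruction that forces polls of polynomial size. Under Assumption R, we say that $\mathcal F$ has a *round wall* if, for every $\epsilon\in(0,1)$, there are $x\in\mathcal F$, $\rho>0$ and a parabolic arc $c(t)=c_0+tc_1+t^2c_2$ such that, for all $t\in[-1,1]$, the vectors $c(t)$ and $c(t)+\epsilon c_2$ lie in $\mathcal B_1(0)$ and

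$$\pi(x,c(t))\ge\rho,\qquad\pi(x,c(t)+\epsilon c_2)\le\epsilon\rho. \tag{10}$$

The point $x$ may vary with $\epsilon$. The model case is the apex of a circular cone, where one arc runs just outside the normal cone and the other just inside. Such arcs exist near any curved boundary point of a convex set.

**Proposition 5.1.** *Let $D$ be a closed convex set with nonempty interior. Suppose that its boundary is of class $C^2$ near a point $w_0$, with nonzero second fundamental form at $w_0$. Then for each $\epsilon\in(0,1)$ there is a parabolic arc $w(t)$, with quadratic coefficient $b$, such that*

$$w(t)\notin D\quad\text{and}\quad w(t)+\epsilon b\in\operatorname{int}D\qquad\forall t\in[-1,1].$$

*Both arcs can be taken arbitrarily near $w_0$.*

**Proof.** Let $\nu$ be the inner unit normal at $w_0$. For some unit tangent vector $u$, the height of the boundary above $w_0+\xi u$ is $\lambda\xi^2+o(\xi^2)$ with $\lambda>0$. Take $w(t)=w_0+\eta tu+\lambda\eta^2(t^2-\epsilon/2)\nu$, with $\eta>0$ small. ∎

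**Proposition 5.2.** *Under Assumptions R and S, if $\mathcal F$ has a round wall, there is $a>0$ such that, for every $\kappa$, we have $r(\alpha)\ge\alpha^{-a}$ for all small $\alpha$.*

**Proof.** Let $\epsilon<\min\{1,1/(2\kappa)\}$, take $x$, $\rho$ and $c(\cdot)$ as in (10), and put $\alpha=\epsilon\rho$. Let $Y$ be a finite poll at $(x,\alpha)$. By the second inequality in (10),

$$(c(t)+\epsilon c_2)^T(y-x)\le\tfrac12(\epsilon\rho)^2+\tfrac12\alpha^2=\alpha^2\qquad\forall y\in Y,\ \forall t\in[-1,1]. \tag{11}$$

By the first inequality and (2), for each $t$ there is $y\in Y$ with $c(t)^T(y-x)>\alpha^2$.

Suppose that one $y$ serves both $t_1$ and $t_2\ge t_1+2\sqrt\epsilon$. Then the strict inequality holds along the whole chord from $c(t_1)$ to $c(t_2)$. This chord consists of the vectors

$$c(t)+(t-t_1)(t_2-t)c_2,\qquad t_1\le t\le t_2.$$

For some such $t$ the coefficient of $c_2$ equals $\epsilon$, which contradicts (11). Hence $r(\epsilon\rho)\ge\epsilon^{-1/2}$.

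We may choose $\rho\in(0,1]$ as a semialgebraic function of $\epsilon$. Then $\epsilon\rho(\epsilon)$ is continuous near $0$ and asymptotic to a multiple of $\epsilon^q$, for some $q\ge1$. It therefore takes every small positive value, and any $a<1/(2q)$ will do. ∎

## 6. Polls of Polylogarithmic Size

In this section we show that, under Assumptions R and S, round walls are the only obstruction to polylogarithmic polls. We first bound $H(\delta)$ by an integral. We then show that, in the absence of round walls, this integral grows more slowly than any power of $1/\delta$. Finally, we use Assumption S again to improve this to a power of the logarithm.

For $0<\delta\le1$ and $d(z)\le2$, define

$$\mathcal M(z)=\{w:\ \|w\|\le\tfrac12,\quad h(z+w)+h(z-w)-2h(z)\le\delta\}.$$

This set is compact, convex and symmetric. It is unchanged if $h$ is replaced by any $e(y,\cdot)$. By Proposition 2.2(i) it contains $\mathcal B_{\sqrt\delta/2}(0)$, so

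$$\operatorname{vol}\mathcal M(z)\ge C^{-1}\delta^{n/2}. \tag{12}$$

For $x\in\mathcal F$ and a compact set $Q\subseteq\mathcal B_2(x)$, put

$$I_{x,\delta}(Q)=\int_{\{z\in Q:\ e(x,z)\le3\delta\}}\frac{dz}{\operatorname{vol}\mathcal M(z)},\qquad V(\delta)=\sup_{x\in\mathcal F}I_{x,\delta}(\mathcal B_{3/2}(x)).$$

**Proposition 6.1.** *Under Assumption R, $H(\delta)\le36^nV(\delta)\le C\delta^{-n/2}$.*

**Proof.** The second inequality follows from (12). For the first, we begin by showing that, for $d(z)\le1$,

$$z'\in z+\tfrac12\mathcal M(z)\quad\Longrightarrow\quad e(P[z],z')\le\delta/2\ \text{ and }\ \tfrac14\mathcal M(z)\subseteq\mathcal M(z')\subseteq2\mathcal M(z). \tag{13}$$

Let $u=e(P[z],\cdot)$, which is convex, nonnegative and zero at $z$. Write $z'=z+w_0$. Then $u(z+w_0)+u(z-w_0)\le\delta/2$, which gives the first claim.

If $w\in\frac12\mathcal M(z)$, then $w_0\pm w\in\mathcal M(z)$, so $u(z'\pm w)\le\delta$. By convexity, $w/2\in\mathcal M(z')$.

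If $w\in\mathcal M(z')$, then $z\pm w/2$ is the midpoint of $z'\pm w$ and $z-w_0$. Hence

$$u(z+w/2)+u(z-w/2)\le\tfrac12\big(\delta+2u(z')\big)+u(z-w_0)\le\delta.$$

This proves (13).

Fix $x$, and let $K=\{z\in\mathcal B_1(x):e(x,z)\le\delta\}$. Choose a maximal family of points $z_1,\dots,z_l\in K$ for which the sets $z_i+\frac1{18}\mathcal M(z_i)$ are disjoint. For any $z\in K$, the set $z+\frac1{18}\mathcal M(z)$ meets one of them. Applying (13) twice at a common point gives $\mathcal M(z)\subseteq8\mathcal M(z_i)$, and so $z\in z_i+\frac12\mathcal M(z_i)$. By (13), the points $P[z_i]$ form a halving set.

For $w\in\mathcal M(z_i)$ we have $z_i+w\in\mathcal B_{3/2}(x)$ and $e(x,z_i+w)\le\delta+2e(x,z_i)\le3\delta$. Thus each of the $l$ disjoint sets lies in the domain of integration. By (13), each contributes at least $36^{-n}$ to the integral. ∎

The next proposition is the main step. Its essential feature is that the number of pieces does not depend on how small they are required to be. All simplices below are $n$-dimensional.

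**Proposition 6.2.** *Let Assumptions R and S hold, and suppose that $\mathcal F$ has no round wall. Then there is an integer $k^*\ge2$ with the following property. For every $\zeta\in(0,1)$ there is $C_\zeta$ such that, for all $x\in\mathcal F$, all $\delta\in(0,1]$ and every simplex $Q\subseteq\mathcal B_2(x)$, there are at most $k^*$ simplices $Q_i\subseteq Q$ with*

$$\operatorname{vol}Q_i\le\zeta\operatorname{vol}Q,\qquad I_{x,\delta}(Q)\le C_\zeta+\sum_iI_{x,\delta}(Q_i). \tag{14}$$

**Proof.** The sets $\{z:e(x,z)\le s\}$ form a semialgebraic family. Hence there is $k$ such that the boundary of each lies in the zero set of a nonzero polynomial of degree at most $k$. Let $k_n$ be such that every $n$-dimensional polytope with at most $n+3$ facets is a union of at most $k_n$ simplices. We take $k^*=(k+n+1)k_n$.

Suppose that the assertion fails for some $\zeta$. Then for each $j$ there are $x_j$, $\delta_j$ and a simplex $Q^j$ for which (14) cannot be achieved with $C_\zeta=j$. Write $Q^j=\Phi_j(\Delta)$, where $\Delta$ is a fixed simplex and $\Phi_j$ is an invertible affine map. Put

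$$u_j(w)=e(x_j,\Phi_j(w))/\delta_j,\qquad D_j^A=\{w\in\Delta:u_j(w)\le A\},\quad A=3,4,\dots$$

These sets are compact and convex. They are nonempty, since otherwise $I_{x_j,\delta_j}(Q^j)=0$. After passing to a subsequence, $D_j^A$ converges in the Hausdorff metric to a set $D^A$, for each $A$. Let $D$ be the closure of the increasing union of the $D^A$. Convexity and convergence give two facts:

(a) if $K\subset\operatorname{int}D$ is compact, there is $A$ such that $u_j\le A$ on $K$ for all large $j$;

(b) if $K\subset\Delta\setminus D$ is compact, then $u_j\to\infty$ uniformly on $K$.

*We claim that $\partial D$ lies in the union of at most $k+n+1$ hyperplanes.* This is clear if $D$ has empty interior. Otherwise it suffices to cover $\Gamma=\partial D\cap\operatorname{int}\Delta$ by $k$ hyperplanes.

Choose $A_j\to\infty$ so slowly that $D_j^{A_j}\to D$. The boundary of $\{u_j\le A_j\}$ lies in the zero set of a polynomial $p_j$ of degree at most $k$, with a coefficient vector of norm one. Along a further subsequence, $p_j\to p\ne0$. Any segment from a point of $\operatorname{int}D$ to a point of $\Delta\setminus D$ contains a zero of $p_j$ for all large $j$, and hence a zero of $p$. Therefore $p$ vanishes on $\Gamma$.

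We may replace $p$ by its square-free part. The singular points of $\{p=0\}$ then form a set of dimension at most $n-2$. Since $\Gamma$ is a Lipschitz hypersurface, its points with $\nabla p\ne0$ are dense in it. Near each such point, $\Gamma$ coincides with the smooth hypersurface $\{p=0\}$, by invariance of domain.

Suppose that the second fundamental form is nonzero at one of these points. Given $\epsilon\in(0,1)$, Proposition 5.1 provides an arc $w(t)$ in $\Delta\setminus D$ with $w(t)+\epsilon b$ in $\operatorname{int}D$. By (a) and (b), there are $A$ and $j$ such that

$$u_j(w(t)+\epsilon b)\le A,\qquad u_j(w(t))\ge8A/\epsilon^2\qquad\forall t\in[-1,1].$$

Let $c(t)=(\Phi_j(w(t))-x_j)/2$. By (6) with $s=1/2$, this arc satisfies (10) with $x=x_j$ and $\rho=\sqrt{2A\delta_j}/\epsilon$. Since $\epsilon$ was arbitrary, $\mathcal F$ has a round wall, contrary to the hypothesis.

Hence each of these points has a neighborhood in $\Gamma$ that is an open piece of a hyperplane. The equation of that hyperplane divides $p$, so at most $k$ hyperplanes arise. Their union is closed and therefore contains $\Gamma$. This proves the claim.

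Choose $\eta>0$ so small that the closed $\eta$-neighborhood of each of the hyperplanes covering $\partial D$ meets $\Delta$ in volume at most $\zeta\operatorname{vol}\Delta$. Triangulate those intersections that have positive volume, and map the simplices by $\Phi_j$. We obtain at most $k^*$ simplices $Q_i\subseteq Q^j$ satisfying the volume bound in (14).

It remains to bound the rest of the integral. For large $j$, every point of $D_j^3$ is within $\eta$ of $D$. Such a point lies either in one of the neighborhoods, or in the compact set

$$K=\{w\in D:\ \operatorname{dist}(w,\partial D)\ge\eta\}.$$

By (a), there is $A\ge3$ such that $0\le u_j\le A$ on $K+\mathcal B_{\eta/2}(0)$ for all large $j$. Let $L_j$ be the linear part of $\Phi_j$. For $w\in K$ and $\|w'\|\le\eta/2$ we have

$$u_j(w+w')+u_j(w-w')-2u_j(w)\le2A,\qquad\|L_jw'\|\le2,$$

where the second bound holds because $\Phi_j(w\pm w')\in\mathcal B_2(x_j)$. By convexity, $\mathcal M(\Phi_j(w))$ contains $L_j\mathcal B_{\eta/(4A)}(0)$. The contribution of $\Phi_j(K)$ to $I_{x_j,\delta_j}(Q^j)$ is therefore at most $\operatorname{vol}\Delta/\operatorname{vol}\mathcal B_{\eta/(4A)}(0)$. This number does not depend on $j$, which contradicts the choice of $Q^j$. ∎

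Volumes of semialgebraic sets need not depend semialgebraically on parameters. The following proposition shows that they do so up to logarithmic factors.

**Proposition 6.3.** *Let $\{X_\xi\}$ be a semialgebraic family of subsets of $[0,1]^l$. There is a nonnegative semialgebraic function $\omega$ such that, for all $\xi$ and all $\eta\in(0,1]$,*

$$\omega(\xi)\le\operatorname{vol}X_\xi\le(\omega(\xi)+\eta)\big(2+\log(1/\eta)\big)^l.$$

**Proof.** We use induction on $l$. For $l=1$ the length of $X_\xi$ is itself semialgebraic, since $X_\xi$ consists of boundedly many intervals with semialgebraic endpoints.

For $l>1$, let $X'_{\xi,t}\subseteq[0,1]^{l-1}$ be the set of points over which the fiber of $X_\xi$ has length at least $t$. This is a semialgebraic family. Let $\omega'(\xi,t)$ be the function given by the induction hypothesis, and put $\omega(\xi)=\sup_{0<t\le1}t\,\omega'(\xi,t)$. Then $\omega(\xi)\le\operatorname{vol}X_\xi$. With $L=2+\log(1/\eta)$,

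$$\operatorname{vol}X_\xi=\int_0^1\operatorname{vol}X'_{\xi,t}\,dt\le\eta+L^{l-1}\int_\eta^1\Big(\frac{\omega(\xi)}t+\eta\Big)dt\le(\omega(\xi)+\eta)L^l.\qquad∎$$

**Proposition 6.4.** *Under Assumptions R and S, if $\mathcal F$ has no round wall, then $H(\delta)\le C\log^{n+1}(1/\delta)$ for all small $\delta$.*

**Proof.** Fix a triangulated polytope between $\mathcal B_{3/2}(0)$ and $\mathcal B_2(0)$, and translate it by $x$. Apply Proposition 6.2 recursively to its simplices, to depth

$$t=\Big\lceil\frac{n\log(1/\delta)}{2\log(1/\zeta)}\Big\rceil.$$

The simplices at that depth have volume at most $C\delta^{n/2}$, so by (12) each has a bounded integral. Hence $V(\delta)\le C(1+C_\zeta)(k^*)^t$. Since $k^*$ does not depend on $\zeta$, it follows that

$$V(\delta)=O(\delta^{-a})\qquad\text{for every }a>0. \tag{15}$$

Let $v(z,\delta)$ be the largest value of $|\det(w_1,\dots,w_n)|$ over $w_1,\dots,w_n\in\mathcal M(z)$. This function is semialgebraic. For a maximizing choice, $\mathcal M(z)$ contains the convex hull of the vectors $\pm w_i$. By Cramer's rule, it is contained in $\{\sum_is_iw_i:|s_i|\le1\}$. Thus

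$$\frac{2^n}{n!}\,v(z,\delta)\le\operatorname{vol}\mathcal M(z)\le2^nv(z,\delta).$$

By (12), the function $\delta^{n/2}/v(z,\delta)$ is bounded. Consider the region under its graph over $\{z\in\mathcal B_{3/2}(x):e(x,z)\le3\delta\}$. After a translation and a fixed rescaling, these regions form a semialgebraic family in $[0,1]^{n+1}$ with parameter $(x,\delta)$. Apply Proposition 6.3 with $\eta=\delta^{n/2}$, and put $W(\delta)=\delta^{-n/2}\sup_x\omega(x,\delta)$. Then $W$ is semialgebraic and, for small $\delta$,

$$C^{-1}W(\delta)\le V(\delta)\le C\,(W(\delta)+1)\log^{n+1}(1/\delta).$$

By (15), $W$ grows more slowly than every positive power of $1/\delta$. Being semialgebraic, it is bounded near $0$. Proposition 6.1 now gives the result. ∎

## 7. Classification of Feasible Sets

We now combine the preceding sections. For general $\tau$, a round wall of $\mathcal F$ means a round wall of the normalized set $\mathcal F/\tau$.

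**Theorem 7.1.** *Let $\mathcal F\subset\Re^n$ be nonempty, compact and semialgebraic.*

*If $\mathcal F$ does not have positive reach, then for every $\kappa$ and $\tau$ we have $r(\alpha)=\infty$ for all small $\alpha$.*

*If $\mathcal F$ satisfies (4), let $\kappa\ge16$ and $0<\tau\le R/8$. Then exactly one of the following holds, with the bounds valid for all small $\alpha$:*

*(i) $\mathcal F$ has a regular description, and $r(\alpha)\le C$;*

*(ii) $\mathcal F$ has neither a regular description nor a round wall, and*

$$C^{-1}\log(1/\alpha)\le r(\alpha)\le C\log^{n+1}(1/\alpha);$$

*(iii) $\mathcal F$ has a round wall, and $\alpha^{-a}\le r(\alpha)\le C\alpha^{-n}$ for some $a>0$.*

*The case that occurs does not depend on $\kappa$ or $\tau$ in these ranges. Moreover, $r$ is bounded near $0$ for some choice of positive $\kappa$ and $\tau$ if and only if $\mathcal F$ has a regular description.*

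**Proof.** The first assertion is Proposition 2.1(i). For the second, we dilate so that Assumption R holds.

If $\mathcal F$ has a regular description, then $r$ is bounded for some $\kappa$, by Proposition 4.1. Hence $H$ is bounded near $0$ by Proposition 2.3(ii), and $r$ is bounded for every $\kappa\ge16$ by Proposition 2.3(i).

If $\mathcal F$ has no regular description, then $P$ has no spectral gap, by Proposition 4.3. Proposition 4.2 gives the logarithmic lower bound.

If $\mathcal F$ has no round wall, Propositions 6.4 and 2.3(i) give the polylogarithmic upper bound. If it has one, Propositions 5.2, 6.1 and 2.3(i) give the bounds in (iii).

The three rates are mutually exclusive, and the conditions defining the cases do not involve $\kappa$. By (6), the measures $\pi_\tau$ for two values of $\tau\le R/8$ agree up to constant factors. Changing $\tau$ therefore amounts to changing $\kappa$.

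Finally, suppose that $r$ is bounded for some $\kappa$ and $\tau$. By Proposition 2.1, $\mathcal F$ has positive reach, and $r$ is bounded for some $\kappa\ge16$ and $\tau\le R/8$. So case (i) holds. The converse is Proposition 4.1. ∎

The classification can also be stated without reference to polls. Suppose that the objective is $\frac12\|\cdot-z\|^2$, with $z$ unknown. A method is given $x\in\mathcal F$ and is told that $\|z-x\|\le1$ and that the optimality gap of $x$ is at most $\delta$. It may ask arbitrary yes-or-no questions about $z$, adaptively. It must then name a feasible point with gap at most $\delta/2$. Let $b(\delta)$ be the number of questions needed in the worst case by the best deterministic method.

**Corollary 7.2.** *Under Assumptions R and S, as $\delta\to0$, the number $b(\delta)$ is $O(1)$, $\Theta(\log\log(1/\delta))$ or $\Theta(\log(1/\delta))$ in cases (i), (ii) and (iii), respectively. In particular, a bounded number of comparisons of objective values suffices if and only if $\mathcal F$ has a regular description.*

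**Proof.** The possible outputs of a method form a halving set. Conversely, a suitable point of a halving set can be located by binary search on its index. Hence $b(\delta)=\lceil\log_2H(\delta)\rceil$, and the rates follow from Proposition 2.3 and Theorem 7.1. A comparison amounts to at most two questions. In case (i), comparisons find the best point of a halving set of bounded size. ∎

**Note 2.** With smallest polls, small $\alpha_0$ and Lipschitz $\nabla f$, Algorithm 1 reaches $\pi_k\le\epsilon$ in $O(\epsilon^{-2})$ evaluations in case (i), and in $O(\epsilon^{-2}\log^{n+1}(1/\epsilon))$ evaluations in case (ii). This follows from Proposition 3.1(ii).

**Note 3.** Random polls, such as those of [10], give the same three classes. Suppose that a random set of $r\ge2$ points satisfies (2) with probability at least $1/2$ for each fixed $c$. A uniformly chosen member then does so alone with probability at least $1/(2r)$. For each $c$, the points that do so are cut out by a half-space. The $\epsilon$-net theorem [11] therefore gives a deterministic poll with $O(nr\log r)$ points.

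## 8. Examples

The first three examples show that all cases of Theorem 7.1 occur. The last two show that neither the Lipschitz condition on the gradients nor Assumption S can be dropped from the characterization of bounded polls. For the convex examples we take $\tau=1$.

**A cusp.** The set $\{(t,s):0\le s\le t^2,\ -1\le t\le1\}$ is regularly described by its four inequalities, so it is in case (i). The first two inequalities have the linearized cone $\{w_2=0\}$ at the origin, and $\{0\le w_2\le2tw_1\}$ at $(t,0)$. For $t>0$, the vector $(-1,0)$ is at distance 1 from the latter cone. Hence this description violates the cone continuity assumed in [19].

**Convex sets in the plane.** Let $\mathcal F\subset\Re^2$ be compact, convex and semialgebraic. Consider the circles about $x$ with radii $2^{-j}\alpha$, for $0\le j\le1+\log_2(1/\alpha)$. Each meets $\mathcal F$ in boundedly many arcs, which we cut into pieces of angle at most $90^\circ$. Let $Y$ consist of their endpoints.

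If $y\in\mathcal F$ and $\alpha^2\le\|y-x\|\le\alpha$, then $y-x$ is a nonnegative combination of two vectors of $Y-x$, with coefficients summing to at most 3. Hence $\bar\sigma_\alpha(c)\le\alpha^2+3\sigma_Y(c)$. By Proposition 2.4(ii), $r(\alpha)=O(\log(1/\alpha))$ for large $\kappa$.

Now take $\mathcal F=\{|t|^p+|s|^p\le1\}$, with $p\in(1,2)$ rational. At distance $1/2$ along the outer normal from a boundary point of curvature $k$, the Jacobian of $P$ has the eigenvalue $1/(1+k/2)$. The curvature is unbounded, so Proposition 4.2 applies. This set is in case (ii), with $r(\alpha)=\Theta(\log(1/\alpha))$ for large $\kappa$.

**Nonpolyhedral normal cones.** Under Assumptions R and S, suppose that some $N(x)$ is not polyhedral. Its relative boundary is smooth on a dense open subset with finitely many components. If all these components were flat, the cone would be polyhedral. So Proposition 5.1 applies in the span of $N(x)$, at a point of norm less than 1. The function $\pi(x,\cdot)$ vanishes on the inner arc and has a positive minimum on the outer arc. Hence $\mathcal F$ is in case (iii). This covers truncated second-order cones in dimension at least 3, and the sets $\{X\succeq0:\operatorname{tr}X\le1\}$ of symmetric matrices of order at least 2.

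**A round wall on a $C^1$ convex body.** Let $K\subset\Re^3$ be the second-order cone, $K^\circ$ its polar, and $P_K$ the projection onto $K$. Let

$$\mathcal F=\{(u,s)\in\Re^3\times\Re:\ \operatorname{dist}(u,K)^{3/2}+\|u\|^2+s^2\le s\}.$$

This is a single convex $C^1$ constraint with a Slater point, so (3) holds and every normal cone is polyhedral. Take $x=0$ and $c=(\beta\xi,-1/2)$, with $\|\xi\|\le1$ and $\beta>0$ small.

If $\xi\in K^\circ$, then $\xi^Tu\le\operatorname{dist}(u,K)$, and therefore

$$e(0,c)\le\max_{t\ge0}\big(\beta t-\tfrac12t^{3/2}\big)=O(\beta^3).$$

If $\xi\notin K^\circ$, the feasible point with $u=\beta P_K\xi/4$ and $s=2\|u\|^2$ gives $e(0,c)\ge\beta^2\|P_K\xi\|^2/8$. Applying Proposition 5.1 to $K^\circ$ and letting $\beta\to0$ produces a round wall. So this set is in case (iii).

**A set that is not semialgebraic.** Let $t_1,t_2,\dots$ be the dyadic rationals $\frac12,\frac14,\frac34,\frac18,\dots$, and put

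$$\varphi(t)=\sum_k4^{-k}|t-t_k|,\qquad\mathcal F=\{(t,s):0\le t\le1,\ \varphi(t)\le s\le1\}.$$

Consider an interval of length at most $\alpha$, and let $i<k$ be the first two indices with $t_i$ and $t_k$ in it. Then

$$\sum_{j\ge k}4^{-j}\le\frac1{2k}\le|t_i-t_k|\le\alpha.$$

On this interval, $\varphi$ is therefore within $2\alpha^2$ of a convex minorant with two affine pieces. So the part of $\mathcal F$ in a square of half-side $\alpha/(2\sqrt2)$ about $x$ lies in a polygon inside that square, with boundedly many vertices, all within $2\alpha^2$ of $\mathcal F$. As in Proposition 4.1, the projections of these vertices form a poll. Hence $r$ is bounded for some $\kappa$.

Suppose that $\mathcal F$ had a regular description. By (3), at each point of the graph of $\varphi$ some constraint would be active with nonzero gradient. By Baire's theorem, a subarc of the graph would then lie in a $C^1$ curve. This is impossible, because the corners of the graph are dense.
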